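\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\def\la{\lambda}
\def\La{\Lambda}
\def\eps{\epsilon}
\def\bra{\langle}
\def\ket{\rangle}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\SS{\mathbb{S}}
\def\Prob{\mathbb{P}}
\def\one{{\mathbf 1}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\sa{\mathsf{a}}
\def\sr{\mathsf{r}}

\numberwithin{equation}{section}

\title[The almost everywhere rate of local universality]
{The exact almost everywhere rate of local universality for
determinantal point processes on rough Riemannian manifolds}
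\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Katori and Shirai proved that the determinantal point process given by the
Laplace eigenfunctions of frequency at most $\la$ has a universal local
limit when the metric is smooth. On closed manifolds of dimension at least
two, and for every concave modulus of continuity, we determine the best rate
of convergence that holds at almost every point for all metrics with that
modulus. The rate applies both to total variation on bounded windows and to
the pointwise Weyl law. It is $\la^{-1}$ for Lipschitz metrics, as for smooth
ones, and $\la^{-s}\log\log\la$ for $C^s$ metrics with $0<s<1$. For each
modulus weaker than Lipschitz, we construct a metric which attains the rate
at almost every point, along a sequence of frequencies depending on the point.
\end{abstract}
\maketitle

\section{Introduction}
Let $M$ be a closed smooth manifold of dimension $m\ge2$ carrying a
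continuous Riemannian metric $g$. The Dirichlet form of $g$ defines the
operator $-\Delta_g$ on $L^2(M,\vol_g)$. It has an orthonormal basis of real
continuous eigenfunctions $\phi_i$, with eigenvalues $\la_i^2$. We write
$\cX_\la$ for the determinantal point process (DPP) with reference measure
$\vol_g$ and kernel
\[
 E_\la(x,y)=\sum_{\la_i\le\la}\phi_i(x)\phi_i(y).
\]

A rough metric need not have an exponential map. We therefore fix an
arbitrary smooth metric $g_0$, with distance $d_0$, and let $\exp_p$ be the
exponential map of $g_0$. Take the points of $\cX_\la$ in a fixed small
$g_0$-ball about $p$ and apply $\la\exp_p^{-1}$. The result is a DPP
$\Xi_{\la,p}$ on $T_pM$ with kernel
\[
 K_{\la,p}(u,v)=\la^{-m}E_\la\bigl(\exp_p(u/\la),\exp_p(v/\la)\bigr),
\]
the reference measure being $\la^m$ times the pull-back of $\vol_g$.
We compare it with the DPP $\Xi_p$ on the Euclidean space
$(T_pM,g_p)\cong\R^m$ whose kernel for Lebesgue measure is
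\[
 K^{(m)}(u,v)=\frac1{(2\pi)^m}\int_{|\xi|<1}e^{i(u-v)\cdot\xi}\,d\xi
 =\frac{J_{m/2}(|u-v|)}{(2\pi|u-v|)^{m/2}} .
\]
Let $\cD_R(\la,p)$ be the total variation distance between the restrictions
of $\Xi_{\la,p}$ and $\Xi_p$ to the ball $\{|u|_{g_p}\le R\}$, and let
\[
 \cE_R(\la,p)=\sup_{|u|_{g_p},\,|v|_{g_p}\le R}
 |K_{\la,p}(u,v)-K^{(m)}(u,v)| .
\]
Thus $\la^m\cE_0(\la,p)$ is the size of the remainder in the pointwise Weyl
law at $p$.

For smooth $g=g_0$, Katori and Shirai \cite{KS} proved that
$\Xi_{\la,p}\to\Xi_p$ weakly. Their proof rests on H\"ormander's estimate
$\cE_R=O(\la^{-1})$ \cite{H68}, which also gives $\cD_R=O(\la^{-1})$
(see Lemma~\ref{lem:dpp}).

\begin{ex}\label{ex:sphere}
On the round sphere $\SS^m$, the function $\la\mapsto E_\la(p,p)$ has jumps
of order $\la^{m-1}$, and the jumps off the diagonal are no larger. So
$\cE_0$ is not $o(\la^{-1})$ at any point. By \eqref{eq:void} below, neither
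is $\cD_R$.
\end{ex}

We ask how much of this survives, at a typical point $p$, when $g$ is not
smooth. A \emph{modulus} is a continuous, concave, nondecreasing function
$\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. A function or tensor
is of class $C^\omega$ if its increments in smooth charts are
$O(\omega(|x-y|))$. Put $\omega_\la=\omega(1/\la)$. Then $\omega_\la$
decreases to $0$, while $\la\omega_\la$ is nondecreasing. Set $\mu_0=1$ and
\begin{equation}\label{eq:mu}
 \mu_{j+1}=\min\bigl\{\mu\ge\mu_j:\ \omega_\mu\le\tfrac12\omega_{\mu_j}
 \text{ and }\mu\omega_\mu\ge2\mu_j\omega_{\mu_j}\bigr\}.
\end{equation}
If there is no such $\mu$, the sequence ends with $\mu_{j+1}=\infty$. Define
\[
 r_\omega(\la)=\omega_\la\log(2+j)\qquad(\mu_j\le\la<\mu_{j+1}).
\]

\begin{ex}\label{ex:rates}
If $\omega(h)=h$, then $\mu_1=\infty$ and $r_\omega(\la)\asymp\la^{-1}$.
If $\omega(h)=h^s$ with $0<s<1$, then $(\mu_j)$ is geometric and
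\[
 r_\omega(\la)\asymp\la^{-s}\log\log\la .
\]
If $\omega(h)=h\log(1/h)$ near $0$, then
$r_\omega(\la)\asymp\la^{-1}\log\la\cdot\log\log\log\la$.
\end{ex}

Our main results are a lower bound and a matching upper bound.

\begin{thm}\label{thm:lower}
Let $\omega$ be a modulus with $\omega(h)/h\to\infty$ as $h\to0$. There is
$\varphi\in C^\omega(M)$, with $\sup|\varphi|$ as small as we please, such
that $g=e^{2\varphi}g_0$ has the following property. For each $R>0$ there is
$c>0$ such that, for almost every $p\in M$,
\[
 \limsup_{\la\to\infty}\frac{\cD_R(\la,p)}{r_\omega(\la)}\ge c,
 \qquad
 \limsup_{\la\to\infty}\frac{\cE_0(\la,p)}{r_\omega(\la)}\ge c .
\]
\end{thm}

\begin{thm}\label{thm:upper}
Let $\omega$ be any modulus, $g$ a metric of class $C^\omega$, and $R>0$.
There is $C<\infty$ such that, for almost every $p\in M$,
\[
 \limsup_{\la\to\infty}
 \frac{\cD_R(\la,p)+\cE_R(\la,p)}{r_\omega(\la)}\le C .
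\]
Moreover, for some $\la_*$, the supremum of this quotient over
$\la\ge\la_*$ belongs to $L^2(M)$.
\end{thm}

In particular, \emph{H\"ormander's rate $\la^{-1}$ holds almost everywhere
for all $C^\omega$ metrics if and only if $\omega(h)=O(h)$}. By
Theorem~\ref{thm:lower} and Example~\ref{ex:sphere}, the rate $r_\omega$ is
optimal for every modulus. The exceptional null set in
Theorem~\ref{thm:upper} can be nonempty even for Lipschitz metrics
(Remark~\ref{rem:null}).

The closest earlier result that we know is due to Miyazaki \cite{M09}. For
elliptic operators on Euclidean domains with H\"older coefficients of exponent
$s\in(0,1]$, he obtains, in our notation, $\cE_0=O(\la^{-s'})$ in the interior
for every $s'<s$. The eigenvalue counting function of rough operators is
treated in \cite{Z98,BI03,Mi22}. There one can bracket the operator between
smoother ones, a method not available for $E_\la(p,p)$. Frank and Sabin
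\cite{FS} showed that H\"ormander's estimate can fail at a singular point of a
potential; the failure in Theorem~\ref{thm:lower} takes place almost
everywhere. Local universality with a rate for smooth Schr\"odinger operators
is due to Deleporte and Lambert \cite{DL}.

Our theorems parallel Oskolkov's results \cite{O74,O77} on almost everywhere
approximation by Fourier sums, where an iterated logarithm replaces the
Lebesgue constant. The sequence \eqref{eq:mu} is borrowed from his work.

The lower bound comes from a circular mirror. Suppose that $L$ concentric
ripples of height $\delta$ are placed in the metric, half a wavelength apart.
Their Friedel oscillations \cite{F58} add up at the center and change the
density of points there by a multiple of $\delta\log L$. A mirror occupies
$L^m$ times the volume of its focus. Hence, if the mirrors at frequency
$\mu_j$ have $L=j^{1/m}$, almost every point can be in focus infinitely often.
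The upper bound says that no metric focuses more efficiently. Its main step is
a maximal inequality in $\la$ (Lemma~\ref{lem:max}). We prove it without a
parametrix, from a smoothing estimate for a pair of particles.

\section{Determinantal point processes and resolvents}

\subsection{Comparison of two DPPs}
General references on DPPs are \cite{ST03,So00}. We need only the following
elementary fact.

\begin{lem}\label{lem:dpp}
Let $\Xi,\Xi'$ be DPPs on $B$ with a common reference measure of finite mass
$|B|$, and with kernels $K,K'$ bounded by $A$. Put $d=\sup|K-K'|$. Their total
variation distance is at most $C(A,|B|)\,d$. If $|B|\le1$, then
\begin{equation}\label{eq:void}
 \Bigl|\Prob(\Xi'(B)=0)-\Prob(\Xi(B)=0)-\int_B(K-K')(x,x)\Bigr|
 \le C(A)|B|^2d .
\end{equation}
\end{lem}
\begin{proof}
Changing one row at a time and using Hadamard's inequality, we see that the
correlation functions satisfy $|\rho_k-\rho_k'|\le k^{1+k/2}A^{k-1}d$.
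The Janossy densities are $\sum_l\frac{(-1)^l}{l!}\int_{B^l}\rho_{k+l}$.
So the distance is at most $\sum_k\frac{2^k}{k!}\int_{B^k}|\rho_k-\rho_k'|$.
The Janossy formula with $k=0$ gives \eqref{eq:void}.
\end{proof}

On a fixed ball, the reference measure of $\Xi_{\la,p}$ has density
$1+O(\omega_\la)$ with respect to that of $\Xi_p$. Absorbing this density in
the kernel, we get
\begin{equation}\label{eq:DE}
 \cD_R\le C(\cE_R+\omega_\la)\qquad\text{whenever }\cE_R\le1 .
\end{equation}

\subsection{Resolvents of slowly varying media}\label{sec:media}
We write $\|\cdot\|$ for the $L^2$ norm, $\cS$ for the Schwartz class, and
\[
 \bra x\ket=(1+|x|^2)^{1/2},\quad n(x)=\frac{x}{|x|},\quad
 f_w=f(\cdot-w),\quad \hat f(\xi)=\int fe^{-ix\cdot\xi}dx .
\]
Dot products are bilinear.

Let $0<\eps<1/2$. An \emph{$\eps$-medium} consists of a real symmetric matrix
function $a$ and a real function $\rho$ on $\R^m$, with Fourier transforms
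supported in $\{|\xi|\le1\}$, such that
\[
 \tfrac12\le a,\rho\le2,\qquad|\nabla a|+|\nabla\rho|\le\eps,\qquad
 a(0)=I,\quad\rho(0)=1 .
\]
By Bernstein's inequality, the higher derivatives are also $O(\eps)$. Put
\[
 Q_z(u,v)=\int(a\nabla u\cdot\nabla v-z\rho uv)\,dx,\qquad
 G_z=(-\dv a\nabla-z\rho)^{-1}.
\]
For $z\notin[0,\infty)$, the operator $G_z$ preserves $\cS$ and
$\int hG_zf=\int fG_zh$. For bounded $z$, the spectral theorem gives
\begin{equation}\label{eq:res}
 \|G_z\|_{H^{-1}\to H^1}\le C/\dist(z,[0,\infty)).
\end{equation}
A superscript $0$ refers to the flat medium $(I,1)$.

Let $\Gamma$ be the polygonal path $1+i\eps\to1+i\to-1+i\to-1$. On its first
edge we write $z=1+i\eta$, $\eps\le\eta\le1$, and
\[
 \theta=\eta^{1/4}+(\eps/\eta)^{1/2}.
\]
We shall often use that $\int_\eps^1\theta^\kappa\,d\eta/\eta\le C_\kappa$
for every $\kappa>0$.

In this subsection $f,h\in\cS$, and implied constants depend only on $m$ and
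on finitely many seminorms of the test functions. By linearity, replacing $f$
with $f_w$ costs a factor $\bra w\ket^N$. Here and below, $N\ge1$ denotes
exponents that depend only on $m$.

The next lemma adapts Mourre's differential inequality \cite{Mo81} and the
multiplier proof of the radiation condition (cf.\ \cite{IS72}).

\begin{lem}\label{lem:apriori}
On the first edge of $\Gamma$, the function $u=G_zf$ satisfies
\begin{gather}
 \Bigl|\int hu\Bigr|\lesssim1,\qquad
 \|\bra\eta x\ket u\|_{H^1}\lesssim\eta^{-1/2},\label{eq:lap}\\
 \|\nabla u-inu\|\lesssim\theta\eta^{-1/2}.\label{eq:rad}
\end{gather}
On the other edges, \eqref{eq:lap} holds with $\eta=1$.
\end{lem}
\begin{proof}
We may take $f$ real and, by polarization, $h=f$. With
$\varpi=\bra\eta x\ket$ we have
\[
 \varpi u=u+G_z\bigl((\varpi-1)f-\dv(u\,a\nabla\varpi)
 -\nabla\varpi\cdot a\nabla u\bigr).
\]
Since $|\nabla\varpi|\le\eta$ and $\|(\varpi-1)f\|\lesssim\eta$,
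\eqref{eq:res} gives
$\|\varpi u\|_{H^1}\lesssim1+\|u\|_{H^1}\lesssim1+\|u\|$.
This settles the other edges. On the first edge, $F(z)=\int fu$ satisfies
$\im F=\eta\int\rho|u|^2$, and hence
\begin{equation}\label{eq:weight}
 \|\varpi u\|_{H^1}^2\lesssim(1+|F|)/\eta .
\end{equation}

Let $\mathcal A=x\cdot\nabla+m/2$, and let $\dot Q_z$ be the form with
coefficients $x\cdot\nabla a$ and $x\cdot\nabla\rho$. Integration by parts
gives
\[
 2Q_z(u,\mathcal Au)=2\int a\nabla u\cdot\nabla u-\dot Q_z(u,u).
\]
The left side is $-2\int(\mathcal Af)u$. Since $F'=\int\rho u^2$, we also
have $\int a\nabla u\cdot\nabla u=F+zF'$. Therefore
\begin{equation}\label{eq:dil}
 2zF'(z)=\dot Q_z(u,u)-2\int(f+\mathcal Af)u .
\end{equation}
The coefficients of $\dot Q_z$ are $O(\eps\varpi/\eta)$. By
\eqref{eq:weight},
\[
 |F'|\lesssim(\eps\eta^{-2}+\eta^{-1/2})(1+|F|).
\]
Gronwall's inequality, starting from $\eta=1$, yields $|F|\lesssim1$.
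This proves \eqref{eq:lap}.

Now let $\approx$ denote equality up to $O(\theta^2/\eta)$. Test the equation
for $u$ against $\bar u$, $|x|\bar u$ and $\mathcal A\bar u$. The terms
containing $f$ are $O(\eta^{-1/2})$, and
$|a-I|+|\rho-1|\lesssim\eps\varpi/\eta$. So \eqref{eq:lap} gives
\begin{gather*}
 \|\nabla u\|^2\approx\|u\|^2,\\
 \eta\int|x||\nabla u|^2\approx\eta\int|x||u|^2
 \approx\im\int\bar u\,n\cdot\nabla u,\\
 \|\nabla u\|^2\approx\eta\im\int\bar u\,x\cdot\nabla u .
\end{gather*}
The first and third lines are real parts of the respective identities. The
second line consists of $\eta$ times the real part, and the imaginary part.
The right side of the third line is at most
$\frac\eta2\int|x|(|u|^2+|\nabla u|^2)$. Consequently
\[
 \|\nabla u-inu\|^2=\|\nabla u\|^2+\|u\|^2-2\im\int\bar u\,n\cdot\nabla u
 \lesssim\theta^2/\eta . \qedhere
\]
\end{proof}

To leading order, moving the source therefore changes only the phase of the
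wave.

\begin{lem}\label{lem:far}
Let $z=1+i\eta$, $\eps\le\eta\le1$, $u=G_zf$, $w\in\R^m$ and $|\alpha|\le1$.
Suppose that $\hat h=1$ on the unit sphere. Then each of the functions
\[
 \partial^\alpha u_w,\qquad\partial^\alpha G_z(f_w),\qquad
 h*\partial^\alpha G_z(f_w)
\]
differs from $(in)^\alpha e^{-in\cdot w}u$ by
$O(\bra w\ket^N\theta\eta^{-1/2})$ in $L^2$.
\end{lem}
\begin{proof}
Translation by $w$ changes $a$ and $\rho$ by $O(\eps|w|)$. By \eqref{eq:res}
and \eqref{eq:lap},
\begin{equation}\label{eq:transl}
 \|u_w-G_zf_w\|_{H^1}\lesssim\eps|w|\eta^{-3/2}
 \le|w|\theta\eta^{-1/2}.
\end{equation}
Letting $w\to0$ and using \eqref{eq:rad}, we get
$\|G_z\nabla f-inG_zf\|\lesssim\theta\eta^{-1/2}$. Apply this to $f_w$ and
integrate the identity
\[
 \nabla_w(e^{in\cdot w}G_zf_w)=e^{in\cdot w}(inG_zf_w-G_z\nabla f_w)
\]
along a segment from $0$. This treats $G_zf_w$. Its gradient is then covered
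by \eqref{eq:rad}, and $\partial^\alpha u_w$ by \eqref{eq:transl}.

Finally, $h*\partial^\alpha u=\int h(w)\partial^\alpha u_w\,dw$ is within
$O(\theta\eta^{-1/2})$ of $\hat h(n)(in)^\alpha u=(in)^\alpha u$, hence of
$\partial^\alpha u$. Replacing $f$ with $f_w$ treats the third function.
\end{proof}

\begin{lem}\label{lem:flat}
The function $D_{f,h}(z)=\int h(G_z-G_z^0)f$ satisfies
\[
 |D_{f,h}(1+i\eta)|\lesssim\eps/\eta\quad(\eps\le\eta\le1),\qquad
 \int_\Gamma|D_{f,h}|\,|dz|\lesssim\eps .
\]
\end{lem}
\begin{proof}
We have $D_{f,h}=-(Q_z-Q_z^0)(G_zf,G_z^0h)$. By \eqref{eq:lap}, this is
$O(\eps\eta^{-2})$ on the first edge and $O(\eps)$ on the others.

Let $b$ be a coefficient of $\dot Q_z$. Then $|b|\lesssim\eps|x|$, and
$\hat b$ is supported in the closed unit ball. Take an even $\beta\in\cS$
with $\hat\beta=1$ near that ball and $\hat\beta=0$ on $\{|\xi|=2\}$. Since
$b=\beta*b$, for $u=G_zf$ and $|\alpha|,|\alpha'|\le1$ we have
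\[
 \int b\,\partial^\alpha u\,\partial^{\alpha'}u\,dx
 =\iint\beta(w)\,b\,\partial^\alpha u_w\,\partial^{\alpha'}u_w\,dx\,dw .
\]
Replace the two factors in turn according to Lemma~\ref{lem:far}, putting the
weight $b$ on the other factor. The error is $O(\eps\theta\eta^{-2})$, and
the main term vanishes because $\hat\beta(2n)=0$. Subtracting the flat
version of \eqref{eq:dil} from \eqref{eq:dil}, we obtain
\begin{equation}\label{eq:Dprime}
 |D_{f,f}'|\lesssim\eps\theta\eta^{-2}+|D_{f,f+\mathcal Af}| .
\end{equation}
The right side is $O(\eps\eta^{-2})$. Integration from $\eta=1$ and
polarization give the first assertion. Inserting it in \eqref{eq:Dprime}, we
find $|D_{f,h}'|\lesssim\eps\theta\eta^{-2}$. Hence
\[
 \int_\eps^1|D_{f,h}|\,d\eta\le|D_{f,h}(1+i)|
 +\int_\eps^1\eta|D_{f,h}'|\,d\eta\lesssim\eps . \qedhere
\]
\end{proof}

\subsection{Linearization of the projection kernel}
Multiply the Dirichlet form and the measure of $(M,g)$ by two positive
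constants. Suppose that, in a chart onto the ball $\{|x|<2/\eps\}$, they
become
\[
 \int(a+a')\nabla v\cdot\nabla v\,dx\qquad\text{and}\qquad(\rho+\rho')\,dx .
\]
Here $(a,\rho)$ is an $\eps$-medium, and $a',\rho'$ are continuous on $\R^m$
with $|a'|+|\rho'|\le\eps$. Let $Q_z'$ be the form with coefficients
$a',\rho'$. Let $P$ be the operator on $M$ defined by the rescaled form and
measure, and let $K$ be the kernel of $\one_{[0,1]}(P)$ for that measure.

\begin{lem}\label{lem:lin}
Let $f\in\cS$ be real and even, with $\hat f=1$ on $\{|\xi|\le2\}$. If
$\eps\le\eps_0(m,R)$ and $|x|,|y|\le R$, then
\[
 K(x,y)=K^{(m)}(x,y)+\frac1\pi\im\int_\Gamma Q_z'(G_zf_x,G_zf_y)\,dz+O(\eps).
\]
The constant depends only on $m$, $R$ and seminorms of $f$.
\end{lem}
\begin{proof}
Let $\chi$ be a cutoff supported in $\{|x|\le1/\eps\}$, equal to $1$ on
$\{|x|\le1/(2\eps)\}$, with $|\nabla\chi|\lesssim\eps$. For real $h\in\cS$
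and functions $v$ on $M$, put $\ell_h(v)=\int\chi hv\,dx$. Let $(e_j,t_j)$ be
the real orthonormal eigenfunctions and the eigenvalues of $P$.

\emph{Step 1: the resolvent.}
Let $Q_z^M$ be the bilinear form of $P-z$, and $G_z^M$ its inverse. Put
\[
 F^M(z)=\ell_h(G_z^M\ell_h)=\sum_j\frac{\ell_h(e_j)^2}{t_j-z}.
\]
With $u=G_zh$ and the functional $\ell'=\ell_h-Q_z^M(\chi u,\cdot)$, we have
\begin{equation}\label{eq:var}
 F^M=2\ell_h(\chi u)-Q_z^M(\chi u,\chi u)+\ell'(G_z^M\ell').
\end{equation}
Explicitly,
$\ell'(v)=\int a\nabla\chi\cdot(v\nabla u-u\nabla v)-Q_z'(\chi u,v)$.
So $\|\ell'\|_{H^{-1}}\lesssim\eps\eta^{-1/2}$, and the last term of
\eqref{eq:var} is $O(\eps^2\eta^{-2})$. Moreover,
\[
 Q_z(\chi u,\chi u)=\ell_h(\chi u)+\int u^2a\nabla\chi\cdot\nabla\chi .
\]
We also have $\|(1-\chi^2)h\|\lesssim\eps^2$ and, by \eqref{eq:lap},
$\|(1-\chi)u\|_{H^1}\lesssim\eps\eta^{-3/2}$. Altogether,
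\begin{equation}\label{eq:FM}
 F^M(z)=\int hG_zh-Q_z'(u,u)+O(\eps^2\eta^{-2})\qquad(z\in\Gamma),
\end{equation}
where $\eta=1$ off the first edge. In particular $|F^M(1+i\eps)|\lesssim1$.

\emph{Step 2: the Tauberian argument.}
Let $\mathfrak m$ be a finite positive measure on $[0,\infty)$, and
$F(z)=\int(t-z)^{-1}d\mathfrak m(t)$. Pleijel's inequality \cite{P63} states
that
\[
 \Bigl|\mathfrak m([0,1])+\frac1\pi\im\int_\Gamma F\,dz\Bigr|
 \le C\eps|F(1+i\eps)| .
\]
Indeed, for a unit mass at $1+\eps s$, the expression inside the bars on the
left is $\one_{s\le0}-\frac12+\frac1\pi\arctan s$. This equals
$-\frac1\pi\re\frac1{s-i}+O(\im\frac1{s-i})$.

Apply the inequality to $F^M$ and to $\int hG_z^0h$. Using \eqref{eq:FM},
Lemma~\ref{lem:flat} and polarization, we obtain the asserted formula with
$\sum_{t_j\le1}\ell_{f_x}(e_j)\ell_{f_y}(e_j)$ in place of $K(x,y)$.

\emph{Step 3: point values.}
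The functionals $\ell_{f_x}$ are uniformly bounded on $L^2$. By the
Cauchy--Schwarz inequality, it remains to show that
\begin{equation}\label{eq:point}
 |v(x)-\ell_{f_x}(v)|\lesssim\eps\qquad(|x|\le R)
\end{equation}
for every unit vector $v$ in the range of $\one_{[0,1]}(P)$. Put $A=a+a'$.
The functions $v_k=P^kv$ have norm at most $1$, and
$-\dv A\nabla v_k=(\rho+\rho')v_{k+1}$ in the chart.

We use the following interior estimate \cite{Me63}. If $2\le q<\infty$ and
the uniformly elliptic matrix $A$ has sufficiently small oscillation on a ball
$B_2$ of radius $2$, then for $v\in H^1(B_2)$ and the concentric unit ball
$B_1$,
\[
 \|v\|_{W^{1,q}(B_1)}\lesssim\|v\|_{L^2(B_2)}+\|\dv A\nabla v\|_{L^q(B_2)} .
\]
Alternate this estimate finitely many times with the Sobolev embedding. It
follows that the $v_k$ are bounded in $W^{1,2m}$ on unit balls meeting the
support of $\chi$, uniformly in $k$. Thus
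\[
 -\Delta(\chi v_k)=\chi v_{k+1}+\dv Y_k+Z_k,
\]
where
\begin{align*}
 Y_k&=(A-I)\nabla(\chi v_k)-v_kA\nabla\chi,\\
 Z_k&=(\rho+\rho'-1)\chi v_{k+1}-\nabla\chi\cdot A\nabla v_k
\end{align*}
have $L^{2m}$ norm $O(\eps\bra y\ket)$ on the unit ball about any $y$.
Iterating this equation gives
\[
 \chi v-f*(\chi v)=\sum_{k\ge0}T_k*(\dv Y_k+Z_k),\qquad
 \hat T_k=(1-\hat f)|\xi|^{-2k-2}.
\]
The functions $2^k\hat T_k$ form a bounded family of symbols of order $-2$.
Hence $|T_k(y)|+|\nabla T_k(y)|\lesssim2^{-k}|y|^{1-m}\bra y\ket^{-3}$.
H\"older's inequality on unit balls now proves \eqref{eq:point}.
\end{proof}

\section{Proofs of the main theorems}

\subsection{Reduction to a medium}\label{sec:reduction}
Fix real even functions $\zeta,f\in\cS$ such that
\[
 \one_{|\xi|\le1/4}\le\hat\zeta\le\one_{|\xi|\le1/2},\qquad
 \one_{|\xi|\le5}\le\hat f\le\one_{|\xi|\le6}.
\]
Let $\tau>0$ be a small constant depending only on these choices.

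Let $g\in C^\omega$. Near any point, choose coordinates in which $g$ is the
identity at that point. On a neighborhood of a small closed ball $U$ about it,
the coefficients $\sa=\sqrt{\det g}\,g^{-1}$ and $\sr=\sqrt{\det g}$ agree
with $C^\omega$ functions on $\R^m$, for which we keep the same names. We may
take these equal to $(I,1)$ off a compact set and, by shrinking $U$, as
uniformly close to $(I,1)$ as we wish. For large $\La$ put
\[
 a=\zeta*\bigl(\sa(\cdot/\La)\bigr),\qquad a'=\sa(\cdot/\La)-a,
\]
and define $\rho,\rho'$ from $\sr$ in the same way. Since
$\omega(th)\le(1+t)\omega(h)$,
\begin{equation}\label{eq:split}
 |a-I|+|\rho-1|\le\tau,\qquad
 |\nabla a|+|\nabla\rho|+|a'|+|\rho'|\le C\omega_\La .
\end{equation}
Set $\eps=C_0\omega_\La$ with $C_0$ large, and define $Q_z$, $Q_z'$ and $G_z$
as before.

For $q\in\R^m$ and $1\le\nu\le4$, we \emph{normalize at $(q,\nu)$} by the
substitution
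\[
 x=q+Sy,\qquad S=\bigl(a(q)/(\nu\rho(q))\bigr)^{1/2}.
\]
It turns $Q_{\nu z}$ into $\nu\rho(q)\det S$ times the form $Q_z$ of
\[
 \bigl(a(q)^{-1/2}a(q+Sy)a(q)^{-1/2},\ \rho(q+Sy)/\rho(q)\bigr),
\]
which is an $\eps$-medium. The test functions $(\det S)f(S\,\cdot)$ form a
bounded subset of $\cS$, and they satisfy the hypotheses of
Lemma~\ref{lem:lin}. So the estimates of Section~\ref{sec:media} apply
uniformly in $(q,\nu)$.

Let $p\in U$ and $\la=\sqrt\nu\La\in[\La,2\La]$, and normalize at
$(\La p,\nu)$. Since $\La\omega_\La\ge\omega(1)$, the chart contains
$\{|y|<2/\eps\}$ when $C_0$ is large. The kernel $K$ of Lemma~\ref{lem:lin} is
$(1+O(\eps))\la^{-m}E_\la$. The point $\exp_p(u/\la)$ has coordinate
$y=g_p^{1/2}u+O(\eps)$ when $u$ is bounded.

For a bounded function $V$ and $|\alpha|,|\alpha'|\le1$, define
\[
 B_z(x,y)=\int V\,\partial^\alpha(G_zf_x)\,\partial^{\alpha'}(G_zf_y),\qquad
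 \cM_\eta V(q)=\eta\sup|B_{\nu(1+i\eta)}(x,y)| .
\]
The supremum runs over $\alpha,\alpha'$, over $\nu\in[1,4]$, and over
$|x-q|,|y-q|\le2R+1$. By \eqref{eq:lap},
\begin{equation}\label{eq:trivial}
 \cM_\eta V\lesssim\|V\|_\infty\qquad(\eps\le\eta\le1).
\end{equation}
Lemma~\ref{lem:lin} now gives
\begin{equation}\label{eq:master}
 \sup_{\La\le\la\le2\La}\cE_R(\la,p)\lesssim
 \eps+\sum_V\int_\eps^1\cM_\eta V(\La p)\,\frac{d\eta}\eta\qquad(p\in U),
\end{equation}
where $V$ runs over $\rho'$ and the entries of $a'$. In particular, uniformly
on $M$,
\begin{equation}\label{eq:uniform}
 \cE_R(\la,p)\lesssim\omega_\la\log(1/\omega_\la).
\end{equation}
So the kernels are bounded, and \eqref{eq:DE} applies for large $\la$.

\subsection{The lower bound}
For $L\ge3$, let $\chi_L$ be smooth, with
$\one_{[2,L-1]}\le\chi_L\le\one_{[1,L]}$ and $|\chi_L'|\le2$. Put
\[
 W(r)=-\chi_L(r)\sin(2r-m\pi/2).
\]
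The \emph{mirror} with center $o\in M$, frequency $\mu$ and size $L$ is the
function
\[
 \psi=\omega_\mu\,W\bigl(\mu\,d_0(o,\cdot)\bigr).
\]
It satisfies $|\psi|\le\omega_\mu$ and $|\nabla\psi|\le4\mu\omega_\mu$.

\begin{lem}\label{lem:mirror}
Let $\varphi$ range over a bounded subset of $C^\omega(M)$, and let $R>0$.
There are $c,L_0>0$ and $\kappa_0=\kappa_0(m)\in(0,1)$ such that the following
holds for all large $\mu$. Let $\psi$ be a mirror with
$L_0\le L\le\omega_\mu^{-\kappa_0}$, let $d_0(p,o)\le1/(5\mu)$, and put
$\la=\mu e^{-\varphi(p)}$. Then
\[
 \cD_R(\la,p)\ge c\,\omega_\mu\log L
\]
for at least one of the two metrics $g_\pm=e^{2(\varphi\pm\psi)}g_0$. The same
is true of $\cE_0(\la,p)$.
\end{lem}
\begin{proof}
Write $\delta=\omega_\mu$. Apply the construction of
Section~\ref{sec:reduction} to $e^{2(\varphi-\varphi(p))}g_0$, in
$g_0$-normal coordinates at $o$, with $\La=\mu$. Move constants of size
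$O(\delta)$ from $(a,\rho)$ to $(a',\rho')$, so that $a(0)=I$ and $\rho(0)=1$.
Then Lemma~\ref{lem:lin} applies to both metrics $\la^2g_\pm$, with the same
medium and with $\eps\asymp\delta$. Their kernels are
$K^\pm=\la^{-m}E^\pm_\la$. The differences of their coefficients vanish for
$|X|>L$, and
\[
 a'_+-a'_-=2(m-2)\delta W(|X|)I+O(\delta^2L),\qquad
 \rho'_+-\rho'_-=2m\delta W(|X|)+O(\delta^2L).
\]
We claim that, for $|x|,|y|\le1/2$,
\begin{equation}\label{eq:diff}
 (K^+-K^-)(x,y)=\frac{2\delta}\pi\im\int_{\R^m}W(|X|)\,I(X)\,dX+O(\delta),
\end{equation}
where, with $u^x=G_z^0f_x$,
\[
 I=\int_{1+i\eps}^{1+i}
 \bigl((m-2)\nabla u^x\cdot\nabla u^y-mz\,u^xu^y\bigr)dz .
\]

The other edges of $\Gamma$ contribute $O(\delta)$. The terms $O(\delta^2L)$
contribute $O(\delta^2L\log(1/\delta))$. It remains to replace $G_z$ with
$G_z^0$. By Lemma~\ref{lem:far}, for either medium we may convolve the two
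factors with $f$, at a cost
$O(\delta\int\theta\,d\eta/\eta)=O(\delta)$. By Lemmas~\ref{lem:apriori} and
\ref{lem:flat}, on $\{|X|\le L\}$ the convolved factors are $O(L^N)$, and
those of the two media differ by $O(L^N\eps/\eta)$. So the replacement costs
a further $O(\delta^2L^{2N+m}\log(1/\delta))$. This proves \eqref{eq:diff} if
$\kappa_0$ is small.

Let $k=\sqrt z$, so that $\im k\ge\eta/3$, and write $X=rn$ with $r=|X|\ge1$.
The function $(1-\hat f)/(|\xi|^2-z)$ is a symbol, uniformly in $z$. Hence,
away from the origin, $G_z^0f$ differs from the free Green function by a
rapidly decreasing function. The asymptotics of Hankel functions give
\[
 u^x(X)=\frac i{2k}\Bigl(\frac k{2\pi ir}\Bigr)^{(m-1)/2}e^{ik(r-n\cdot x)}
 +O(r^{-(m+1)/2}).
\]
The same holds for $\nabla u^x$, with the main term multiplied by $ikn$.
The integrand of $I$ is therefore
\[
 \frac{m-1}2\Bigl(\frac k{2\pi ir}\Bigr)^{m-1}e^{2ikr-ikn\cdot(x+y)}
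 +O(r^{-m}e^{-\eta r/3}+r^{-m-1}).
\]
Substituting $dz=2k\,dk$ and integrating by parts, we find
\[
 I(X)=-\frac{m-1}{2(2\pi)^{m-1}}\,\frac{e^{2ir}}{(ir)^m}\,e^{-in\cdot(x+y)}
 +O(r^{-m-1}+\eps r^{1-m}).
\]
Since $\int\chi_L(r)\sin^2(2r-m\pi/2)\,dr/r=\frac12\log L+O(1)$, it follows
that
\begin{equation}\label{eq:focus}
 (K^+-K^-)(x,y)=\frac{m-1}{(2\pi)^m}\,\delta\log L
 \int_{\SS^{m-1}}\cos(n\cdot(x+y))\,dn+O(\delta).
\end{equation}
For $L\ge L_0$, this lies between two positive multiples of $\delta\log L$.

The points $\exp_p(u/\la)$ with $|u|_{g_p}\le1/5$ have coordinates
$|x|\le2/5$, and $\psi$ vanishes there. So on this ball the two scaled
processes have the same reference measure, and they are compared with the same
$\Xi_p$. The assertion about $\cE_0$ follows from \eqref{eq:focus} and the
triangle inequality. By \eqref{eq:void} and \eqref{eq:focus}, the
probabilities that a ball of sufficiently small fixed radius is empty differ
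by at least a constant times $\delta\log L$. This gives the assertion about
$\cD_R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By the hypothesis on $\omega$, all the $\mu_j$ are finite. Put
$\delta_j=\omega_{\mu_j}$ and $L_j=j^{1/m}$. By \eqref{eq:mu},
$\delta_j\le2^{-j}\omega(1)$ and $\mu_{j+1}\ge4\mu_j$.

Let $j_0$ be large. For each $j\ge j_0$, take a maximal
$1/(5\mu_j)$-separated subset of $(M,d_0)$. By greedy coloring, split it into
at most $CL_j^m=Cj$ classes, each of which is $3L_j/\mu_j$-separated. Choose
one class $\mathcal C_j$ uniformly at random, and give each point $o$ of the
set a uniform sign $s_{j,o}$. All these choices are independent. Define
\[
 \varphi=\sum_{j\ge j_0}\ \sum_{o\in\mathcal C_j}s_{j,o}\,\psi_{j,o},
\]
where $\psi_{j,o}$ is the mirror with center $o$, frequency $\mu_j$ and size
$L_j$.

Mirrors of the same generation have disjoint supports. Thus
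$|\varphi|\le2\delta_{j_0}$. If $h=d_0(x,y)$ and $\mu_j\le1/h<\mu_{j+1}$,
then \eqref{eq:mu} gives
\[
 |\varphi(x)-\varphi(y)|\lesssim\sum_l\delta_l\min(1,\mu_lh)
 \lesssim h\mu_j\delta_j+\delta_{j+1}\lesssim\omega(h).
\]
So all the functions $\varphi$ lie in a bounded subset of $C^\omega$, and so
do those obtained by omitting one mirror.

Fix $p$ and $R$. With probability at least $1/(Cj)$, the class $\mathcal C_j$
contains a point $o_j$ within $1/(5\mu_j)$ of $p$. By the Borel--Cantelli
lemma, this almost surely happens for an infinite set $J$ of indices.
Condition on the classes. For $j\in J$, let $\Omega_j$ be the event
\[
 \cD_R(\mu_je^{-\varphi(p)},p)\ge c\,\delta_j\log L_j .
\]
The value $\varphi(p)$ does not depend on $s_{j,o_j}$. Hence, by
Lemma~\ref{lem:mirror}, for large $j\in J$ the event $\Omega_j$ has
probability at least $1/2$ given all the other signs.

By Fatou's lemma, $\limsup_j\Omega_j$ has probability at least $1/2$ given the
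signs of the first $l$ generations, for every $l$. L\'evy's zero-one law shows
that it has probability one. For $\la=\mu_je^{-\varphi(p)}$ we have
$\mu_j/2\le\la\le2\mu_j$, so that $r_\omega(\la)\le2\delta_j\log(2+j)$.
Thus the first inequality of the theorem holds almost surely at $p$, with a
constant independent of $p$. The same argument applies to $\cE_0$.

By Fubini's theorem, almost every $\varphi$ satisfies both inequalities at
almost every $p$, for $R=1,\frac12,\frac13,\dots$. This suffices, since
$\cD_R$ is nondecreasing in $R$.
\end{proof}

\begin{rem}\label{rem:null}
Let $\omega(h)=h$. Take mirrors with a common center $p$, with sizes
$L=\mu^{\kappa_0}$, and with frequencies growing so fast that their supports
are disjoint. Every signed sum of them is Lipschitz. With random signs, the
argument above produces a Lipschitz metric such that
$\cD_R(\la,p)\ge c\la^{-1}\log\la$ along a sequence. So
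Theorem~\ref{thm:upper} cannot be extended to every point.
\end{rem}

\subsection{A maximal inequality}
We return to the coefficients in \eqref{eq:split}. The operator
$H=-\rho^{-1}\dv a\nabla$ is self-adjoint on $L^2(\rho\,dx)$, and
$G_z=(H-z)^{-1}\rho^{-1}$. Consider
\[
 \cH=H_x-H_y\quad\text{on }L^2(\R^{2m},\varrho\,dx\,dy),\qquad
 \varrho=\rho(x)\rho(y).
\]
It is essentially self-adjoint on $\cS(\R^{2m})$. We write $(\xi,\xi')$ for
the variables dual to $(x,y)$, and $b(D)$ for the Fourier multiplier with
symbol $b$.

Under the flow of $\cH$, the relative position $x-y$ moves with velocity close
to $2(\xi+\xi')$. This leads to a local smoothing estimate. For constant
coefficients, estimates of this kind are known for density matrices
(cf.\ \cite{CHP17}).

\begin{lem}\label{lem:smooth}
Let $b\in C_c^\infty(\R^{2m})$ vanish near $\{\xi+\xi'=0\}$, and let $\tau$ be
small depending on $b$. For $L\ge1$ and every interval $I$ of length
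$\eta\ge\eps$,
\[
 \bigl\|\bra(x-y)/L\ket^{-1}b(D)\one_I(\cH)\bigr\|_{L^2\to L^2}
 \lesssim(L\eta)^{1/2}.
\]
\end{lem}
\begin{proof}
By a partition of unity, we may assume that $e\cdot(\xi+\xi')\ge c>0$ on the
support of $b$, for some unit vector $e$. Put
\[
 r=e\cdot(x-y),\qquad\varpi=\bra r/L\ket^{-1},\qquad\Phi=L\arctan(r/L).
\]
Let $\gamma\in\cS$, $v=b(D)\gamma$ and $s\in I$. Integration by parts gives
\[
 \im\int\Phi\,\bar v\,(\cH-s)v\,\varrho
 =\im\int\varpi^2\bar v\;e\cdot
 \bigl(\rho(y)a(x)\nabla_xv+\rho(x)a(y)\nabla_yv\bigr).
\]

Multiplication by $\varpi$ commutes with $\nabla_x+\nabla_y$. So, for
$(a,\rho)=(I,1)$, the right side is at least $c\|\varpi v\|^2$. The actual
coefficients change it by $O(\tau\|\varpi v\|\,\|\varpi\nabla v\|)$. Now
$\nabla v$ is the convolution of $v$ with a fixed Schwartz function, and
$\varpi(X)\lesssim\bra X-Y\ket\varpi(Y)$. Hence
$\|\varpi\nabla v\|\lesssim\|\varpi v\|$. For small $\tau$ we conclude that
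\[
 \|\varpi v\|^2\lesssim L\|v\|\,\|(\cH-s)v\| .
\]

Write $\cH=\sum c_\alpha\partial^\alpha$. All derivatives of positive order of
the $c_\alpha$ are $O(\eps)$. The commutator $[\cH,b(D)]$ has kernel
\[
 \sum_\alpha(-\partial_Y)^\alpha
 \bigl((c_\alpha(X)-c_\alpha(Y))\check b(X-Y)\bigr),
\]
so its norm is $O(\eps)$ by Schur's test. Therefore
\[
 \|\varpi v\|^2\lesssim L\|\gamma\|
 \bigl(\|(\cH-s)\gamma\|+\eps\|\gamma\|\bigr).
\]
This extends to the domain of $\cH$. Take $\gamma$ in the range of
$\one_I(\cH)$, and note that $\bra(x-y)/L\ket^{-1}\le\varpi$.
\end{proof}

We can now improve \eqref{eq:trivial} outside a small set of centers, for all
frequencies at once.

\begin{lem}\label{lem:max}
There are $\kappa=\kappa(m)>0$ and $C=C(m,R)$ with the following property.
Let $V\in L^2\cap L^\infty$ with $\hat V=0$ on $\{|\xi|<1/4\}$, and put
$\|V\|_*=\|\hat V\|_{L^2(|\xi|\le12)}$. Then, for $\eps\le\eta\le1$,
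\[
 \bigl\|(\cM_\eta V-C\theta^\kappa\|V\|_\infty)_+\bigr\|
 \le C\theta^\kappa\|V\|_* .
\]
\end{lem}
\begin{proof}
By \eqref{eq:trivial} we may assume $\theta\le1$. Fix $\alpha,\alpha'$ and two
parameters $L,T\in[1,1/\theta]$. Note that $T\eta\le1$. For $\im z>0$, define
$\tilde G_z=G_z-G_{z+iT\eta}$ and
\begin{align*}
 \tilde B_z(x,y)&=\int V\,(\partial^\alpha f*\tilde G_zf_x)\,
 (\partial^{\alpha'}f*\tilde G_zf_y),\\
 \gamma_z(x,y)&=\tilde B_z(x,y)-\int\zeta(w)\tilde B_z(x+w,y+w)\,dw .
\end{align*}
Let $\Psi_z(q)$ be the average of $\gamma_z(q+w,q-w)$ over the ball
$\{|w|\le L\}$.

\emph{Step 1: $\Psi_z$ is uniformly close to $B_z$.}
Let $z=\nu(1+i\eta)$, and normalize at $(q,\nu)$. In the original coordinates,
the field $n$ of Lemma~\ref{lem:far} is replaced by
$k=S^{-1}n(S^{-1}(\cdot-q))$, which satisfies $|k|\ge1/2$. By \eqref{eq:lap},
normalized at $(x,\nu)$, we have for every $x$
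\[
 \|G_zf_x\|_{H^1}\lesssim\eta^{-1/2},\qquad
 \|G_{z+iT\eta}f_x\|\lesssim(T\eta)^{-1/2}.
\]
Hence Lemma~\ref{lem:far} shows that both $\eta B_z(q+w,q+w')$ and
$\eta\tilde B_z(q+w,q+w')$ are equal to
\[
 \eta\int V(ik)^{\alpha+\alpha'}e^{-ik\cdot(w+w')}(G_zf_q)^2
 +O\Bigl(\bigl(\theta(\bra w\ket+\bra w'\ket)^N+T^{-1/2}\bigr)
 \|V\|_\infty\Bigr).
\]
The main term depends only on $w+w'$. It contributes nothing to the integral
against $\zeta$, because $\hat\zeta(2k)=0$. Taking $q=(x+y)/2$, we obtain, for
$|x-y|\le4R+2$,
\begin{equation}\label{eq:step1}
 \eta\bigl|B_z(x,y)-\Psi_z\bigl(\tfrac{x+y}2\bigr)\bigr|
 \lesssim(\theta L^N+T^{-1/2})\|V\|_\infty .
\end{equation}

\emph{Step 2: $\Psi_z$ is small in $L^2$.}
Put
\[
 \sigma(x,y)=\int V(w)\,\partial^\alpha f(w-x)\,
 \partial^{\alpha'}f(w-y)\,dw .
\]
Up to a constant factor, $\hat\sigma$ is
$\hat V(\xi+\xi')\xi^\alpha\xi'^{\alpha'}\hat f(\xi)\hat f(\xi')$.
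Since $\nabla_\xi-\nabla_{\xi'}$ annihilates $\hat V(\xi+\xi')$, we have
$\|\bra x-y\ket\sigma\|\lesssim\|V\|_*$. Moreover $\sigma=b_1(D)\sigma$ for a
fixed real symbol $b_1$ as in Lemma~\ref{lem:smooth}. Let
$I_l=[l\eta,(l+1)\eta)$ for $l\in\Z$. The dual of Lemma~\ref{lem:smooth},
with $L=1$, gives
\begin{equation}\label{eq:source}
 \|\one_{I_l}(\cH)(\sigma/\varrho)\|\lesssim\eta^{1/2}\|V\|_* .
\end{equation}

By the symmetry of $G_z$,
\[
 \gamma_z=b_2(D)\,h_z(H_x)h_z(H_y)(\sigma/\varrho),
\]
where
\[
 b_2=(1-\hat\zeta(\xi+\xi'))\hat f(\xi)\hat f(\xi'),\qquad
 h_z(t)=\frac1{t-z}-\frac1{t-z-iT\eta}.
\]
The symbol $b_2$ is also admissible in Lemma~\ref{lem:smooth}. We choose
$\tau$ so that the lemma holds for $b_1$ and $b_2$.

Let $z=s+i\eta'$ with $\eta/2\le\eta'\le5\eta$. From
$|h_z(t)|\le T\eta|t-z|^{-2}$ we get
\begin{equation}\label{eq:hh}
 \int_\R|h_z(t)h_z(t')|^2ds\lesssim T^4\eta^{-3}\bra l\ket^{-4}
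 \qquad(t-t'\in I_l).
\end{equation}
By the Cauchy--Schwarz inequality,
\[
 \|\Psi_z\|\lesssim L^{-m/2}\|\bra(x-y)/L\ket^{-1}\gamma_z\| .
\]
Decompose $\sigma/\varrho$ by the projections $\one_{I_l}(\cH)$. To each piece
apply Lemma~\ref{lem:smooth}, then \eqref{eq:hh} with the joint spectral
theorem for $H_x$ and $H_y$, and finally \eqref{eq:source}. This yields
\begin{align*}
 \Bigl(\int_\R\|\Psi_{s+i\eta'}\|^2ds\Bigr)^{1/2}
 &\lesssim L^{-m/2}\sum_l(L\eta)^{1/2}\cdot
 T^2\eta^{-3/2}\bra l\ket^{-2}\cdot\eta^{1/2}\|V\|_*\\
 &\lesssim L^{(1-m)/2}T^2\eta^{-1/2}\|V\|_* .
\end{align*}

\emph{Step 3: the suprema.}
Let $\Psi^*(q)=\eta\sup_{1\le\nu\le4}|\Psi_{\nu(1+i\eta)}(q)|$. The function
$\Psi_z(q)$ is holomorphic in $z$. The mean value inequality on discs of
radius $\eta/2$ gives
\[
 \Psi^*(q)^2\lesssim
 \int_{\eta/2}^{5\eta}\!\int_\R|\Psi_{s+i\eta'}(q)|^2\,ds\,d\eta' .
\]
Since $m\ge2$, Step 2 implies $\|\Psi^*\|\lesssim L^{-1/2}T^2\|V\|_*$.

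Each $\Psi_z$ has Fourier support in $\{|\xi|\le12\}$, so it equals its
convolution with a fixed Schwartz function. Therefore $\Psi^*$ is bounded on
the ball of radius $2R+1$ about $q$ by $C(\bra\cdot\ket^{-m-1}*\Psi^*)(q)$.
By \eqref{eq:step1}, the part of $\cM_\eta V$ corresponding to
$\alpha,\alpha'$ is at most
\[
 C(\theta L^N+T^{-1/2})\|V\|_\infty+C\bra\cdot\ket^{-m-1}*\Psi^* .
\]
The choice $L=\theta^{-1/(2N)}$ and $T=L^{1/8}$ proves the lemma, with
$\kappa=1/(32N)$.
\end{proof}

\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:DE}, \eqref{eq:uniform} and compactness, it suffices to treat
$\cE_R$ on one ball $U$. Let $\La$ run over the large powers of $2$, and put
\[
 e_\La=\int_{\La/4\le|\xi|\le12\La}
 \bigl(|\widehat{\sa-I}|^2+|\widehat{\sr-1}|^2\bigr)\,d\xi .
\]
The functions $V$ in \eqref{eq:master} satisfy the hypotheses of
Lemma~\ref{lem:max}, with $\|V\|_\infty\le\eps$ and
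$\|V\|_*^2\lesssim\La^me_\La$.

Suppose that $\mu_j\le\La<\mu_{j+1}$. The set of $\eta\in[\eps,1]$ where
$\theta^\kappa>1/(2+j)$ has measure $O(\log(2+j))$ for $d\eta/\eta$. On this
set we use \eqref{eq:trivial}. On its complement
$\int\theta^\kappa d\eta/\eta\lesssim1/(2+j)$, and we use Lemma~\ref{lem:max}
with Minkowski's inequality. Then \eqref{eq:master} becomes
\begin{equation}\label{eq:Y}
 \sup_{\La\le\la\le2\La}\cE_R(\la,p)\le Cr_\omega(\La)+Y_\La(p),\qquad
 \|Y_\La\|_{L^2(U)}^2\lesssim\frac{e_\La}{(2+j)^2}.
\end{equation}

We claim that, uniformly in $j$,
\begin{equation}\label{eq:block}
 \sum_{\mu_j\le\La<\mu_{j+1}}e_\La/\omega_\La^2\lesssim1 .
\end{equation}
Apply Plancherel's theorem to $\sa(\cdot+h)-\sa$ and $\sr(\cdot+h)-\sr$, and
average over $|h|\le1/\mu$. This gives
\begin{equation}\label{eq:planch}
 \sum_\La\min(1,\La/\mu)^2e_\La\lesssim\omega_\mu^2\qquad(\mu\ge1).
\end{equation}
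By \eqref{eq:mu}, each $\La$ in \eqref{eq:block} satisfies
\[
 \omega_\La>\tfrac12\omega_{\mu_j}\qquad\text{or}\qquad
 \La\omega_\La<2\mu_j\omega_{\mu_j}.
\]
The terms of the first kind are controlled by \eqref{eq:planch} with
$\mu=\mu_j$. Given finitely many terms of the second kind, let $\mu$ be the
largest $\La$ among them. Each of them satisfies
$\La\omega_\La\ge\mu_j\omega_{\mu_j}>\frac12\mu\omega_\mu$, so
\eqref{eq:planch} applies again. This proves \eqref{eq:block}, also when
$\mu_{j+1}=\infty$.

By \eqref{eq:Y} and \eqref{eq:block},
\[
 \int_U\sum_\La(Y_\La/\omega_\La)^2\,dp\lesssim\sum_j(2+j)^{-2}<\infty .
\]
Hence $\sup_\La Y_\La/\omega_\La$ belongs to $L^2(U)$, and
$Y_\La/\omega_\La\to0$ almost everywhere. Since
$r_\omega(\la)\ge\frac12r_\omega(\La)$ for $\La\le\la\le2\La$, both assertions
follow from \eqref{eq:Y}.
\end{proof}

\section{Concluding remarks}
Theorems~\ref{thm:lower} and \ref{thm:upper} settle the almost everywhere rate
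for metrics with a prescribed modulus. Some related questions are not
answered here.

\begin{enumerate}
\item Can the lower bound of Theorem~\ref{thm:lower} hold at every point?
The random signs spare us an estimate for the effect of distant mirrors, but
they leave a null set uncontrolled.

\item Lipschitz continuity enters the rate $\la^{-1}$ twice: through
\eqref{eq:split}, and through the $L^2$ bound \eqref{eq:planch}. Does this
rate hold almost everywhere for metrics in $W^{1,q}$ with $q$ large and
finite?

\item For $C^s$ metrics, what is the largest possible Hausdorff dimension of
the set of points where the error exceeds $t\la^{-s}\log\la$ for arbitrarily
large $\la$, in terms of $t$ and the H\"older constant?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BI03} M.~Bronstein and V.~Ivrii, Sharp spectral asymptotics for
operators with irregular coefficients. I. Pushing the limits,
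Comm. Partial Differential Equations \textbf{28} (2003), 83--102.

\bibitem{CHP17} T.~Chen, Y.~Hong and N.~Pavlovi\'c, Global well-posedness of
the NLS system for infinitely many fermions, Arch. Ration. Mech. Anal.
\textbf{224} (2017), 91--123.

\bibitem{DL} A.~Deleporte and G.~Lambert, Universality for free fermions and
the local Weyl law for semiclassical Schr\"odinger operators,
arXiv:2109.02121.

\bibitem{FS} R.~L.~Frank and J.~Sabin, Sharp Weyl laws with singular
potentials, arXiv:2007.04284.

\bibitem{F58} J.~Friedel, Metallic alloys, Nuovo Cimento Suppl. \textbf{7}
(1958), 287--311.

\bibitem{H68} L.~H\"ormander, The spectral function of an elliptic operator,
Acta Math. \textbf{121} (1968), 193--218.

\bibitem{IS72} T.~Ikebe and Y.~Sait\=o, Limiting absorption method and
absolute continuity for the Schr\"odinger operator, J. Math. Kyoto Univ.
\textbf{12} (1972), 513--542.

\bibitem{KS} M.~Katori and T.~Shirai, Local universality of determinantal
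point processes on Riemannian manifolds, Proc. Japan Acad. Ser. A Math. Sci.
\textbf{98} (2022), 95--100.

\bibitem{Me63} N.~G.~Meyers, An $L^p$-estimate for the gradient of solutions
of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa (3)
\textbf{17} (1963), 189--206.

\bibitem{Mi22} S.~Mikkelsen, Optimal semiclassical spectral asymptotics for
differential operators with non-smooth coefficients, arXiv:2209.06371.

\bibitem{M09} Y.~Miyazaki, Spectral asymptotics for Dirichlet elliptic
operators with non-smooth coefficients, Osaka J. Math. \textbf{46} (2009),
441--460.

\bibitem{Mo81} E.~Mourre, Absence of singular continuous spectrum for certain
self-adjoint operators, Comm. Math. Phys. \textbf{78} (1981), 391--408.

\bibitem{O74} K.~I.~Oskolkov, An estimate of the rate of approximation of a
continuous function and its conjugate by Fourier sums on a set of total
measure, Math. USSR-Izv. \textbf{8} (1974), 1372--1386.

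\bibitem{O77} K.~I.~Oskolkov, Approximation properties of summable functions
on sets of full measure, Math. USSR-Sb. \textbf{32} (1977), 489--514.

\bibitem{P63} \AA.~Pleijel, On a theorem by P.~Malliavin, Israel J. Math.
\textbf{1} (1963), 166--168.

\bibitem{ST03} T.~Shirai and Y.~Takahashi, Random point fields associated with
certain Fredholm determinants I, J. Funct. Anal. \textbf{205} (2003),
414--463.

\bibitem{So00} A.~Soshnikov, Determinantal random point fields, Russian Math.
Surveys \textbf{55} (2000), 923--975.

\bibitem{Z98} L.~Zielinski, Asymptotic distribution of eigenvalues for
elliptic boundary value problems, Asymptot. Anal. \textbf{16} (1998),
181--201.
\end{thebibliography}

\end{document}
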